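\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\hS}{\widehat S}
\newcommand{\hT}{\widehat T}
\newcommand{\Fz}{\mathcal F^{(0)}}
\newcommand{\bF}{\mathbf F^{(0)}}
\newcommand{\PHY}{\widehat{PHY}}
\newcommand{\PTHY}{\widehat{PTHY}}
\newcommand{\uX}{\underline X}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof of the asymptotic mixed normality of the pre-averaged truncated Hayashi--Yoshida estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike showed that the pre-averaged truncated Hayashi--Yoshida estimator of an integrated covariance is asymptotically mixed normal under nonsynchronous sampling, noise and infinite activity jumps. He did so by reducing the problem to the known case without jumps. We give a short proof of this reduction, for every jump activity index in $[0,2]$. One inequality between real numbers removes the truncation, and one martingale estimate controls the cross terms. The central limit theorem is obtained in full, and its regularity assumption on the compensator of the jumps is not needed. We also show by examples that some of the accompanying statements require correction.

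\medskip
\noindent\textit{Keywords}: Integrated covariance; Jump truncation; Pre-averaging; Refresh times; Strong predictability.
\end{abstract}

\section{Introduction}

The quadratic covariation of two semimartingales splits as
\[
[Z^1,Z^2]_t=\langle Z^{1,c},Z^{2,c}\rangle_t+\sum_{s\le t}\Delta Z^1_s\Delta Z^2_s .
\]
To estimate the first term, the \textit{integrated covariance}, from high-frequency prices, one must cope with nonsynchronous observation times, observation noise and jumps. Each has a standard remedy: the overlap weights of Hayashi and Yoshida \cite{HY05}, pre-averaging \cite{PV,JLMPV}, and thresholding \cite{M}. These were combined in pairs by Christensen et al.\ \cite{CKP}, Mancini and Gobbi \cite{MG} and Jing et al.\ \cite{JLL}.

Koike \cite{K} combined all three. His main result \cite[Theorem 3.6]{K} is a stable central limit theorem under infinite activity jumps. It follows from a bound \cite[Theorem 3.4]{K} on the distance between his estimator and the untruncated estimator computed from jump-free data, whose limit theory he quotes from \cite{Kc}. The proof of the bound uses sixteen lemmas and several technical lemmas of \cite{Kc}. It then goes through a long list of cases, according to which components of the two processes exceed their thresholds.

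In this article we prove the bound with five short lemmas, using only classical martingale theory. We cut the jumps at the scale of the threshold, and keep the compensated small jumps together with the continuous part. A pointwise inequality then bounds the effect of the truncation and of the large jumps by two sums, each involving only one of the processes. What is left is bilinear. Its cross terms split into discrete martingales, because in refresh time the overlap weights form a deterministic band, apart from two diagonals. The same martingale estimate handles the compensator of the jumps, once we delay it slightly. As in \cite{K}, the limit theorems for jump-free data are quoted from \cite{Kc}; they play no part in the proof of the bound.

The closest earlier argument that we know is that of Jacod and Reiss \cite[Section 4.2]{JR}, for one process observed on a regular grid without noise. For activity indices at least one, they too use a pointwise inequality and treat a cross term as a martingale. For smaller indices they appeal to \cite[Lemma 13.2.6]{JP}. The band structure is Koike's observation (\cite[Proposition 2.1 and Lemma 3.1]{Kc}; see also \cite[Remark 3.5]{Ke}). Cutting the jumps at a level depending on $n$ also occurs in \cite{K}. Sorting overlapping windows into residue classes, and replacing a drift by its earlier values, are standard devices.

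We prove \cite[Theorem 3.6]{K} as stated there, and without its condition $[\mathrm K_\beta]$(v). The bound needs a comment. Its statement in \cite{K} omits the strong predictability condition [A2], although its proof uses that condition (Lemmas B.1 and B.10--B.12 there) and the central limit theorem assumes it. We show that the bound is false without [A2]. We prove it under [A2], and we also prove a version under a much weaker condition. The consistency theorem and the finite activity bound of \cite{K} need corrections too. All numbering and comments refer to the arXiv versions of \cite{K,Kc}.

Section \ref{review} fixes the model and recalls the results without jumps. Section \ref{main} states the theorems, and Section \ref{topics} gives the counterexamples. The two bounds are proved in the Appendix.

\section{The setting and the continuous case}\label{review}

Let $X^l=A^l+M^l$ and $\uX^l=\underline A^l+\underline M^l$, $l=1,2$, be continuous semimartingales with their canonical decompositions, on a stochastic basis $(\Omega^{(0)},\Fz,\bF,P^{(0)})$. The basis is extended to $(\Omega,\mathcal F,(\mathcal F_s),P)$ by adjoining variables $\zeta_s=(\zeta^1_s,\zeta^2_s)$, $s\ge0$. Given $\Fz$, these are independent and centered, with $\Fz_s$-measurable laws $Q_s$. We write $E_0=E[\,\cdot\,|\Fz]$.

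The sampling times $(S^i)_{i\ge0}$ and $(T^j)_{j\ge0}$ are $\bF$-stopping times which depend on $n$ and increase strictly to infinity. Put $S^{-1}=T^{-1}=0$. We fix a positive sequence $b_n\to0$ and constants $\xi,\xi'\in(1/2,1)$, and assume throughout that, for each $t$,
\begin{equation}\label{mesh}
r_n(t):=\sup_{i\ge0}\,(S^i\wedge t-S^{i-1}\wedge t)\vee(T^i\wedge t-T^{i-1}\wedge t)=o_p(b_n^{\xi'}).
\end{equation}
The noise and the jump-free data are
\[
U^1_{S^i}=b_n^{-1/2}(\uX^1_{S^i}-\uX^1_{S^{i-1}})+\zeta^1_{S^i},\qquad \mathsf X^1_{S^i}=X^1_{S^i}+U^1_{S^i}.
\]
Here and below, a definition given for the first process applies to the second with $T$ in place of $S$.

The refresh times $R^p$ (see \cite{BHLS}) are defined by $\hS^0=S^0$, $\hT^0=T^0$ and
\[
R^p=\hS^p\vee\hT^p,\qquad \hS^{p+1}=\min\{S^i:S^i>R^p\},\qquad \hT^{p+1}=\min\{T^j:T^j>R^p\}.
\]
If $\hS^p=S^i$, put $\check S^p=S^{i-1}$. Let $\Gamma^p=[R^{p-1},R^p)$, $\check I^p=[\check S^p,\hS^p)$ and $\check J^p=[\check T^p,\hT^p)$.

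Take integers $k_n=\theta b_n^{-1/2}+o(b_n^{-1/4})$, where $\theta>0$. Let $g$ be continuous and piecewise $C^1$, with piecewise Lipschitz derivative. Suppose that $g$ vanishes outside $(0,1)$ and that $\psi_{HY}=\int g\ne0$. The pre-averaged data are
\[
\overline{\mathsf X}^1_i=\sum_{p=1}^{k_n-1}g(p/k_n)\big(\mathsf X^1_{\hS^{i+p}}-\mathsf X^1_{\hS^{i+p-1}}\big),\qquad i\ge0.
\]

\begin{Def}[Pre-averaged Hayashi--Yoshida estimator]
Let $\bar K^{ij}$ be the indicator that $[\hS^i,\hS^{i+k_n})$ meets $[\hT^j,\hT^{j+k_n})$. For two sequences $y,y'$ put
\[
B_s(y,y')=\frac1{(\psi_{HY}k_n)^2}\sum_{i,j:\ \hS^{i+k_n}\vee\hT^{j+k_n}\le s}y_iy'_j\bar K^{ij}.
\]
The estimator is $\PHY^n_s=B_s(\overline{\mathsf X}^1,\overline{\mathsf X}^2)$.
\end{Def}

We keep the labels of \cite{K} for the conditions. Those involving $t$ are required for all $t>0$.
\begin{itemize}
\item[{[C1]}] $b_n\#\{p:R^p\le t\}=O_p(1)$.
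\item[{[C2]}] The $A^l$, the $\underline A^l$ and all brackets of $X^1,X^2,\uX^1,\uX^2$ have locally bounded Lebesgue densities.
\item[{[N$^\flat_r$]}] The process $\int|z|^rQ_s(\mathrm dz)$ is locally bounded.
\item[{[A2]}] All sampling times are stopping times of $\mathcal G^n_s=\Fz_{(s-\lambda_n)_+}$, where $\lambda_n=b_n^{\xi-1/2}$.
\item[{[A4]}] $\xi'>\xi\vee\frac9{10}$.
\item[{[A6]}] $H_n(t):=\sum_{p\ge1}|\Gamma^p\cap[0,t)|^2=O_p(b_n)$.
\end{itemize}
Condition [A2] is a form of the strong predictability of \cite{HY11}. We add a weaker condition, which only serves to make the endogenous noise a stochastic integral.
\begin{itemize}
\item[{[P]}] Either $\uX^1=\uX^2=0$, or all $\check S^p,\check T^p$ are $\bF$-stopping times, or [A2] holds with $\xi<\xi'$.
\end{itemize}
We quote the next result only under [P], for the reason given in Section \ref{exnoise}.

\begin{theorem}[{\cite[Theorem 5.1]{Kc}}]\label{LLN}
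Under \textup{[C1], [C2], [N$^\flat_2$]} and \textup{[P]}, $\PHY^n\to[X^1,X^2]$ uniformly on compacts in probability.
\end{theorem}

The remaining conditions belong to the central limit theorem and are not used in the Appendix. Let $\mathbf H^n=(\mathcal H^n_s)$ be filtrations to which the counting processes of $(R^p)_{p\ge1}$, $(\hS^p)_{p\ge1}$ and $(\hT^p)_{p\ge1}$ are adapted. For $s\in\Gamma^p$ put
\begin{gather*}
G(q)^n_s=E[(|\Gamma^p|/b_n)^q|\mathcal H^n_{R^{p-1}}],\qquad \chi^n_s=P(\hS^p=\hT^p|\mathcal H^n_{R^{p-1}}),\\
F(q)^{n,1}_s=E[(|\check I^p|/b_n)^q|\mathcal H^n_{\hS^{p-1}}],\qquad F(q)^{n,2}_s=E[(|\check J^p|/b_n)^q|\mathcal H^n_{\hT^{p-1}}],\\
F(1)^{n,1*2}_s=b_n^{-1}E\big[|\check I^p\cap\check J^p|+|\check I^{p+1}\cap\check J^p|+|\check I^p\cap\check J^{p+1}|\,\big|\mathcal H^n_{R^{p-1}}\big].
\end{gather*}
For a c\`adl\`ag $\bF$-adapted $Y$, write $Y^n\rightsquigarrow Y$ if some c\`adl\`ag $\mathbf H^n$-adapted processes converge to $Y$ in probability for the Skorokhod topology, and agree with $Y^n$ at all but a tight number of refresh times. We also need the inequality
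\begin{equation}\label{reg}
E[|f_\tau-f_{\tau'}|^2|\mathcal F_{\tau\wedge\tau'}]\le C\,E[|\tau-\tau'|^{1-\alpha}|\mathcal F_{\tau\wedge\tau'}].
\end{equation}
It holds \textit{locally} if it holds after stopping $f$ along a localizing sequence. The constants may depend on the member of that sequence, and $C$ may depend on $\alpha$.
\begin{itemize}
\item[{[A1$'$]}] (i) $G(1)^n\rightsquigarrow G$, where $G$ and $G_-$ never vanish. (ii) $\sup_{s\le t}G(q)^n_s=O_p(1)$ for some $q\ge1/\xi'$. (iii) $\chi^n\rightsquigarrow\chi$. (iv) $F(1)^{n,l}\rightsquigarrow F^l$ for $l=1,2,1*2$. (v) $\sup_{s\le t}F(q')^{n,l}_s=O_p(1)$ for $l=1,2$ and some $q'\ge1/\xi'$.
\item[{[A3]}] The brackets in [C2] have c\`adl\`ag $\mathbf H^n$-adapted densities. These locally satisfy \eqref{reg} for every $\alpha>0$ and all bounded $\bF$-stopping times $\tau,\tau'$.
\item[{[A5]}] The $A^l$ and $\underline A^l$ have c\`adl\`ag densities. These locally satisfy \eqref{reg} for some $\alpha\in(0,3/4)$, all deterministic $\tau$ and all bounded $\bF$-stopping times $\tau'$.
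\item[{[N$_r$]}] [N$^\flat_r$] holds, and $\Psi_s=\int zz^*Q_s(\mathrm dz)$ is c\`adl\`ag and quasi-left continuous. Its entries locally satisfy \eqref{reg} for every $\alpha>0$ and all deterministic $\tau,\tau'$.
\end{itemize}
Put $\psi_{f_1,f_2}(x)=\int_0^1\int_{x+u-1}^{x+u+1}f_1(u)f_2(v)\dd v\dd u$. Let $\kappa$, $\widetilde\kappa$, $\overline\kappa$ be the integrals over $[-2,2]$ of $\psi_{g,g}^2$, $\psi_{g',g'}^2$, $\psi_{g,g'}^2$ respectively.

\begin{theorem}[{\cite[Theorem 3.1]{Kc}}]\label{CLT}
Assume \textup{[A1$'$](i)--(iii), [A2]--[A6]} and \textup{[N$_8$]}. Assume also either \textup{(a)} $\uX^1=\uX^2=0$, or \textup{(b) [A1$'$](iv)--(v)}. Then $b_n^{-1/4}(\PHY^n-[X^1,X^2])$ converges stably in law in $\mathbb D(\mathbb R_+)$ to $\int_0^\cdot w_s\dd\widetilde W_s$. Here $\widetilde W$ is a Wiener process independent of $\mathcal F$, and
\begin{align*}
\psi_{HY}^4w^2={}&\theta\kappa\big\{[X^1]'[X^2]'+([X^1,X^2]')^2\big\}G+\theta^{-3}\widetilde\kappa\big\{\overline\Psi^{11}\overline\Psi^{22}+(\overline\Psi^{12})^2\big\}G^{-1}\\
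&+\theta^{-1}\overline\kappa\big\{[X^1]'\overline\Psi^{22}+[X^2]'\overline\Psi^{11}+2[X^1,X^2]'\overline\Psi^{12}-([\uX^1,X^2]'F^1-[X^1,\uX^2]'F^2)^2G^{-1}\big\},
\end{align*}
with $\overline\Psi^{ll}=\Psi^{ll}+[\uX^l]'F^l$ and $\overline\Psi^{12}=\Psi^{12}\chi+[\uX^1,\uX^2]'F^{1*2}$. In case \textup{(a)} the terms containing an $F^l$ are zero.
\end{theorem}

\section{Main results}\label{main}

Now let $Z^1,Z^2$ be processes on $\Omega^{(0)}$ which may jump. We observe $\mathsf Z^1_{S^i}=Z^1_{S^i}+U^1_{S^i}$ and $\mathsf Z^2_{T^j}=Z^2_{T^j}+U^2_{T^j}$, and form the pre-averages $\overline{\mathsf Z}^l_i$ as before.

\begin{Def}[Pre-averaged truncated Hayashi--Yoshida estimator \cite{K}]
Given positive processes $\varrho^1_n,\varrho^2_n$, let $\widehat{\mathsf Z}^1_i=\overline{\mathsf Z}^1_i1_{\{|\overline{\mathsf Z}^1_i|^2\le\varrho^1_n(\hS^i)\}}$. The estimator is $\PTHY^n_s=B_s(\widehat{\mathsf Z}^1,\widehat{\mathsf Z}^2)$.
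\end{Def}

The thresholds need not be adapted. They are subject to the following condition.
\begin{itemize}
\item[{[T]}] $\varrho^l_n(s)=\alpha^l_n(s)\rho_n$, where the numbers $\rho_n>0$ satisfy $\rho_n\to0$ and $b_n^{\xi'-1/2}|\log b_n|=o(\rho_n)$, and where $\sup_{s\le t}(\alpha^l_n(s)+1/\alpha^l_n(s))=O_p(1)$.
\end{itemize}
Recall that $\PHY^n$ is computed from the jump-free data. For $r>2$ we put
\[
\mathcal E_n(t)=\sup_{s\le t}\big|\PTHY^n_s-\PHY^n_s\big|,\qquad \eta_n=(b_n^{1/2}/\rho_n)^{(r-2)/2}.
\]
Under [T] we have $\eta_n\to0$.

\subsection{Jumps of finite activity}

\begin{itemize}
\item[{[F]}] Each $Z^l-X^l$ is a right-continuous step process with finitely many jumps on bounded intervals.
\end{itemize}

\begin{theorem}\label{FA}
Assume \textup{[F], [T], [C1], [C2], [P]} and \textup{[N$^\flat_r$]} for some $r>2$. Then $\mathcal E_n(t)=O_p(\eta_n)+o_p(\rho_n)$ for every $t>0$.
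\end{theorem}

The proof is in Appendix \ref{appA}.

\subsection{Jumps of infinite activity}

Let $\beta\in[0,2]$, with the convention $0^0=0$. The next condition is that of \cite{K} without its part (v).
\begin{itemize}
\item[{[K$_\beta$]}] For $l=1,2$,
\[
Z^l=X^l+(\delta^l1_{\{|\delta^l|\le1\}})\star(\mu^l-\nu^l)+(\delta^l1_{\{|\delta^l|>1\}})\star\mu^l .
\]
Here $\mu^l$ is an $\bF$-Poisson random measure with compensator $\nu^l=\mathrm ds\,\Pi^l(\mathrm dx)$, the measure $\Pi^l$ is $\sigma$-finite on a Polish space, and $\delta^l$ is predictable. Before each time of some localizing sequence, $|\delta^l(s,x)|\le\psi(x)$ for a deterministic $\psi$ with $\int(1\wedge\psi)^\beta\dd\Pi^l<\infty$.
\end{itemize}

\begin{theorem}\label{IA}
Assume \textup{[K$_\beta$], [T], [C1], [C2], [A4], [A6]} and \textup{[N$^\flat_r$]} for some $\beta\in[0,2]$ and $r>2$. Let $t>0$.

\textup{(a)} Under \textup{[A2]},
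\begin{equation}\label{bound}
\mathcal E_n(t)=o_p(b_n^{1/4})+O_p(\eta_n)+o_p(\rho_n^{1-\beta/2}).
\end{equation}

\textup{(b)} Under \textup{[P]}, the bound \eqref{bound} holds if $\beta\ge1$. If $\beta<1$, it holds with $O_p(b_n^{1/4})$ as its first term.
\end{theorem}

The proof is in Appendix \ref{appB}. The limit theorems follow.

\begin{theorem}[Consistency]
Under the assumptions of Theorem \ref{FA} or of Theorem \ref{IA}\textup{(b)}, $\PTHY^n\to[X^1,X^2]$ uniformly on compacts in probability.
\end{theorem}

\begin{proof}
We have $\mathcal E_n(t)=o_p(1)$, and Theorem \ref{LLN} applies.
\end{proof}

\begin{theorem}[Asymptotic mixed normality]
Assume the conditions of Theorem \ref{CLT}, in case \textup{(a)} or \textup{(b)}. Assume \textup{[N$_r$]} for some $r\ge8$, \textup{[K$_\beta$]} for some $\beta\in[0,2-\frac1{2\xi'-1})$, and \textup{[T]} with
\begin{equation}\label{rates}
b_n^{-\frac{r-3}{2(r-2)}}\rho_n\to\infty,\qquad \rho_n=O\big(b_n^{\frac1{2(2-\beta)}}\big).
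\end{equation}
Then $b_n^{-1/4}(\PTHY^n-[X^1,X^2])$ converges stably in law in $\mathbb D(\mathbb R_+)$ to the limit in Theorem \ref{CLT}. The same holds under \textup{[F]} in place of \textup{[K$_\beta$]}, with $\beta=0$ in \eqref{rates}.
\end{theorem}

\begin{proof}
Condition [C2] follows from [A3] and [A5]. It is known that [A1$'$](i)--(ii) imply [C1], and we recall why. Call $p\ge2$ good if $R^{p-1}\le t$, $G(1)^n_{R^{p-1}}\ge\epsilon$ and $G(q)^n_{R^{p-1}}\le1/\epsilon$. For small $\epsilon$ and large $n$, with probability close to one, all but a tight number of the $p$ with $R^{p-1}\le t$ are good. Since $q>1$, there is a constant $L$ such that $E[(|\Gamma^p|/b_n)\wedge L\,|\mathcal H^n_{R^{p-1}}]\ge\epsilon/2$ for good $p$. Summing over $p$ shows that the expected number of good indices is at most $2(t/b_n+L)/\epsilon$. This gives [C1].

By \eqref{rates}, $\eta_n=o(b_n^{1/4})$ and $\rho_n^{1-\beta/2}=O(b_n^{1/4})$. So Theorem \ref{IA}(a), or Theorem \ref{FA}, gives $\mathcal E_n(t)=o_p(b_n^{1/4})$ for all $t$. Now apply Theorem \ref{CLT}.
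\end{proof}

\section{Some examples concerning the assumptions}\label{topics}

These examples explain where our statements differ from those of \cite{K}. They are not used in the proofs. We take $b_n=b=1/n$, $k=k_n$, $\xi=0.9$, $\xi'=0.95$, $g(x)=x\wedge(1-x)$ on $[0,1]$, $\zeta=0$ and $\varrho^l_n\equiv\rho_n$. The letters $W,W^*$ denote independent Wiener processes.

\subsection{The role of strong predictability}

The bound \eqref{bound} can fail without [A2], even for synchronous data without noise. Let $Z^1=X^1=W$ and $X^2=0$, and let $Z^2$ be an independent compensated standard Poisson process. Take $\beta=0$, $r=8$ and $\rho_n=b^{2/5}$. Then $\PHY^n=0$, and the right side of \eqref{bound} is $o_p(b^{1/4})$.

For times $S^q=T^q$ with $S^0=0$, write $\Delta_qS=S^q-S^{q-1}$ and $\Delta_qW=W_{S^q}-W_{S^{q-1}}$. The numbers
\[
c_{pq}=(\psi_{HY}k)^{-2}\sum_{0\le i,j\le n-k,\ |i-j|<k}g\Big(\frac{p-i}k\Big)g\Big(\frac{q-j}k\Big)
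\]
are bounded and vanish for $|p-q|\ge2k$. They are bounded away from zero when $k\le p,q\le n-k$ and $|p-q|\le k/2$. Define the times recursively by
\[
Y_q=\sum_{p<q}c_{pq}\Delta_pW,\qquad \Delta_qS=b\big(1+\tfrac12\operatorname{sgn}Y_q\big).
\]
All the assumptions listed in \cite[Theorem 3.4]{K} hold. Consider the event that $Z^2$ has no jump in $[0,2]$, which is independent of $W$. On it, outside a set of vanishing probability, nothing is truncated up to time $S^n\le2$ (Lemma \ref{size}), and
\[
-\PTHY^n_{S^n}=\sum_{p,q}c_{pq}\Delta_pW\Delta_qS=\frac b2\sum_q|Y_q|+\sum_p\Delta_pW\Big(b\sum_{q>p}c_{pq}+\sum_{q\le p}c_{pq}\Delta_qS\Big).
\]
The last sum has predictable coefficients of size $O(kb)$, so it is $O_p(b^{1/2})$. Each $Y_q$ is a stochastic integral with bracket at most $Cb^{1/2}$. For $2k\le q\le n-k$ the bracket is at least $b^{1/2}/C$. By the Burkholder--Davis--Gundy inequalities, $b^{3/4}\sum_q|Y_q|$ is bounded in $L^2$ and its mean stays away from zero. Hence $\mathcal E_n(2)$ is not $o_p(b^{1/4})$.

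\subsection{Endogenous noise}\label{exnoise}

Without [P] the estimator can be inconsistent, contrary to \cite[Theorem 3.5]{K}. Let $Z^l=X^l=W^*$ for $l=1,2$, and let $\uX^1=W$, $\uX^2=0$ and $\rho_n=u^2$ with $u=b^{1/5}$. Put $S^i=ib$ and $\varsigma_j=(-1)^{\lfloor j/k\rfloor}$. Let $T^j=(2j+\frac12)b$ if $\varsigma_j(W_{(2j+1/2)b}-W_{2jb})>0$, and $T^j=(2j+\frac32)b$ otherwise.

Then $\hS^{j+1}=T^j+b/2$. The variables $U^1_{\hS^{j+1}}$ are independent, with means $\varsigma_j/(2\sqrt\pi)$ and bounded moments of every order. Summation by parts gives $|E\overline{\mathsf Z}^1_i|=g(p_i/k)/\sqrt\pi$ for $i\ge1$, where $p_i\in[0,k)$ is the residue of $1-i$ modulo $k$. The centered pre-averages are $O(b^{1/4})$ in every $L^q$, so they are uniformly $o_p(u)$ up to time $t$. Hence, with probability tending to one, only $O(k^2u)$ of the $\overline{\mathsf Z}^1_i$ survive the truncation.

Summing up to time $t$, we get $k^{-1}\sum_i|\widehat{\mathsf Z}^1_i|^2=O_p(ku^3)=o_p(1)$ and $k^{-1}\sum_j|\widehat{\mathsf Z}^2_j|^2=O_p(1)$. By \eqref{CS} below, $\PTHY^n_t\to0$ in probability, whereas $[X^1,X^2]_t=t$. In this example the indicator of $\check I^p$ is not adapted. Its adaptedness is asserted in \cite[Lemma 4.1]{Kc} and used in \cite[Lemma A.2]{K}.

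\subsection{Large thresholds}

Theorem 3.1 of \cite{K} has $o_p(b_n^{1/4})$ where our Theorem \ref{FA} has $o_p(\rho_n)$. Our term is at least as good when $\rho_n=O(b_n^{1/4})$, and the other can fail for larger thresholds. Take $S^i=T^i=ib$, no noise, $X^l=0$, $Z^l=1_{[1/2,\infty)}$, $r=4$ and $\rho_n=b^{1/10}$. Then $\eta_n=b^{2/5}$. The windows having the jump near one end escape truncation, so
\[
\PTHY^n_1=(\psi_{HY}k)^{-2}\Big(\sum_pg(p/k)1_{\{g(p/k)^2\le\rho_n\}}\Big)^2\sim16\rho_n^2=16\,b^{1/5}.
\]

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{FA}}\label{appA}

The notation and the lemmas of this section serve for both theorems. Fix $t$, take $n$ large, and drop the index $n$. From now on, unprimed symbols refer to the first process and primed ones to the second. Each statement has a symmetric counterpart. We write $\lesssim$ for an inequality up to a deterministic constant independent of $n$ and of the summation indices. Put $u=\sqrt\rho$ and $h=4kb^{\xi'}$. By [T],
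\begin{equation}\label{scales}
b^{1/2}\asymp k^{-1}\lesssim h,\qquad h|\log b|=o(u^2),\qquad u\to0.
\end{equation}

For $p<q$ we have $\hS^p\vee\hT^p<\hS^q\wedge\hT^q$. Therefore
\begin{equation}\label{band}
\bar K^{ij}=1\quad\text{if }|i-j|<k,\qquad \bar K^{ij}=0\quad\text{if }|i-j|>k.
\end{equation}
Writing $\|y\|^2=k^{-1}\sum_iy_i^2$, we deduce
\begin{equation}\label{CS}
B^*(y,y'):=\sup_{s\le t}|B_s(y,y')|\lesssim k^{-2}\sum_{|i-j|\le k}|y_iy'_j|\lesssim\|y\|\,\|y'\|.
\end{equation}

\paragraph{Localization.}
We may alter the data on events whose probability is arbitrarily small for all large $n$. (Bounds of the form $o_p(\cdot)+O_p(\cdot)$ survive this, by a diagonal argument.) So we assume, for a large constant $K$, that the densities in [C2] and the moments $E_0|\zeta_s|^r$ are bounded by $K$, and that $u/K\le\sqrt{\varrho^l}\le Ku$. Under [K$_\beta$] we also assume $|\delta|\le\psi$ everywhere. The sampling times are left unchanged. Instead, we stop at
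\[
\sigma=t\wedge R^{\lfloor K/b\rfloor}\wedge\inf\{s:r_n(s)\ge b^{\xi'}\text{ or }H_n(s)\ge Kb\},
\]
omitting the condition on $H_n$ if [A6] is not assumed. The processes $r_n$ and $H_n$ are continuous. Thus $\sigma$ is a stopping time of $\bF$, and under [A2] also of $(\mathcal G_s)$. By \eqref{mesh}, [C1] and [A6], $\limsup_nP(\sigma<t)$ is as small as we wish when $K$ is large.

Let $\tau_p=R^p\wedge\sigma$ for $p\ge0$ and $\tau_p=0$ for $p<0$. Define the enlarged windows $V_i=(\tau_{i-2k},\tau_{i+2k}]$, $i\ge0$. They are empty for $i\ge K/b+2k$. Since $\tau_p-\tau_{p-1}\le r_n(\sigma)\le b^{\xi'}$, we have
\begin{equation}\label{V}
|V_i|\le h,\qquad \sum_i1_{V_i}\le4k\,1_{(0,t]}.
\end{equation}
Under [A6], the Cauchy--Schwarz inequality also gives
\begin{equation}\label{V2}
\sum_i|V_i|^2\le(4k)^2\sum_p(\tau_p-\tau_{p-1})^2\le(4k)^2(b^{2\xi'}+Kb)\lesssim1.
\end{equation}

\paragraph{Pre-averages as integrals.}
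Let $\gamma_p=g(p/k)-g((p+1)/k)$, so that $|\gamma_p|\lesssim1/k$. Put
\[
\phi_i=1_{(0,\sigma]}\sum_{p=1}^{k-1}g(p/k)1_{(\hS^{i+p-1},\hS^{i+p}]},\qquad
\underline\phi_i=1_{(0,\sigma]}\,b^{-1/2}\sum_{p=0}^{k-1}\gamma_p1_{(\check S^{i+p},\hS^{i+p}]}.
\]
The process $\phi_i$ is predictable. In the first case of [P], $\underline\phi_i$ is not needed, and in the second it is predictable. In the third case we replace $\check S^p$ by $\check S^p\vee(\hS^p-\lambda)$. This changes nothing when $\hS^p\le\sigma$, as $b^{\xi'}\le\lambda$. It produces a stopping time, because
\[
\{\check S^p\le s,\ \hS^p\le s+\lambda\}=\bigcup_i\{S^{i-1}\le s,\ S^i=\hS^p\le s+\lambda\}\in\mathcal G_{s+\lambda}=\Fz_s.
\]
In all cases, the interlacing of the times gives
\begin{equation}\label{support}
|\phi_i|+|\underline\phi_i|+|\phi'_j|\lesssim1_{V_i}\qquad\text{for }|i-j|\le k.
\end{equation}

Define $x_i=a_i+c_i+\varepsilon_i$ and $z_i=x_i+\int\phi_i\dd(Z-X)$, where
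\[
a_i=\int\phi_i\dd A+\int\underline\phi_i\dd\underline A,\qquad
c_i=\int\phi_i\dd M+\int\underline\phi_i\dd\underline M,\qquad
\varepsilon_i=\sum_{p=0}^{k-1}\gamma_p\zeta_{\hS^{i+p}}1_{\{\hS^{i+p}\le\sigma\}}.
\]
All these vanish outside a deterministic set of $O(k^2)$ indices. Let $\hat z_i=z_i1_{\{z_i^2\le\varrho(\hS^i)\}}$. Summation by parts shows that $x_i=\overline{\mathsf X}^1_i$ and $z_i=\overline{\mathsf Z}^1_i$ when $\hS^{i+k}\le\sigma$. Hence it suffices to prove the theorems with $\mathcal E_n(t)$ replaced by
\[
\sup_{s\le t}|B_s(\hat z,\hat z')-B_s(x,x')|.
\]

\begin{lem}\label{size}
We have $E_0|\varepsilon_i|^r\lesssim k^{-r/2}$. The $\Fz$-measurable variable $\Lambda=k^{-1/2}+\max_i(|a_i|+|c_i|)$ satisfies $E\Lambda^2=o(u^2)$.
\end{lem}

\begin{proof}
The first claim is Burkholder's inequality for $k$ conditionally independent centered terms, each of conditional $L^r$ norm $O(1/k)$. By \eqref{V} and \eqref{support}, $|a_i|\lesssim h$, and $c_i$ is the terminal value of a continuous martingale with bracket at most $Ch$. The exponential martingale inequality gives $P(|c_i|>y)\le2e^{-y^2/(2Ch)}$. A union bound over $O(k^2)$ indices yields $E\max_ic_i^2\lesssim h|\log b|$. Now use \eqref{scales}.
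\end{proof}

\begin{lem}\label{point}
For real $y,d$ and $\ell\in[u/K,Ku]$, put $\hat z=(y+d)1_{\{|y+d|\le\ell\}}$. Define $\hat z'$ in the same way from $y',d',\ell'$. Then $|\hat z\hat z'-yy'|\lesssim\Phi(y,d)+\Phi(y',d')$, where
\[
\Phi(y,d)=u|d|1_{\{|d|\le2Ku\}}+u|y|1_{\{d\ne0\}}+y^21_{\{|y|>u/K\}}.
\]
\end{lem}

\begin{proof}
Put $e=\hat z-y$. We have $\hat z\hat z'-yy'=e\hat z'+\hat ze'-ee'$ and $|\hat z|,|\hat z'|\le Ku$. So it suffices to show that $u|e|+e^2\lesssim\Phi(y,d)$.

If $|y+d|\le\ell$ and $|d|\le2Ku$, then $e=d$ and the first term of $\Phi$ suffices. Otherwise, either $|y+d|>\ell$ and $e=-y$, or $|d|>2|y+d|$ and $e=d$. In both cases $|e|\le2|y|$. If $|y|>u/K$, the third term suffices. If not, then $d\ne0$ and the second term suffices.
\end{proof}

\begin{lem}\label{trunc}
Let $\beta\in[0,2]$. For each of the two processes, suppose that $z=y+d$ and $y=x+v$, where
\begin{itemize}
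\item[\textup{(i)}] $v$ is $\Fz$-measurable and $\|v\|^2=o_p(u^{2-\beta})$;
\item[\textup{(ii)}] $d_i=\int\phi_i\dd D$ for an $\Fz$-measurable step process $D$ with $N$ jumps in $(0,t]$;
\item[\textup{(iii)}] if $\beta>0$, then $N=o_p(u^{-\beta})$; if $\beta=0$, then almost every path of $D$ on $[0,t]$ is the same for all large $n$.
\end{itemize}
Then $\sup_{s\le t}|B_s(\hat z,\hat z')-B_s(y,y')|=O_p(\eta)+o_p(u^{2-\beta})$.
\end{lem}

\begin{proof}
By \eqref{band} and Lemma \ref{point}, it suffices to bound $k^{-1}\sum_i\Phi(y_i,d_i)$. We take the three terms of $\Phi$ in turn. By \eqref{V}, at most $4kN$ of the $d_i$ are nonzero.

The first term contributes at most $8Ku^2N$, which is $o_p(u^{2-\beta})$ if $\beta>0$. Suppose $\beta=0$ and fix a path. For large $n$ no $V_i$ contains two jumps of $D$. Writing $\varphi(y)=|y|1_{\{|y|\le2K\}}$, the contribution is then at most
\[
u^2\sum_{J}\int_0^1\varphi\big(Jg(\lfloor ks\rfloor/k)/u\big)\dd s,
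\]
where $J$ runs over the finitely many jump sizes. If $g(s)\ne0$, the argument of $\varphi$ tends to infinity in modulus. If $g(s)=0$, it is $O(1/(ku))=o(1)$. By bounded convergence the contribution is $o(u^2)$.

For the second term, $E_0|x_i|\lesssim\Lambda$ by Lemma \ref{size}, and $N=O_p(u^{-\beta})$. Hence
\[
E_0\Big[\frac uk\sum_i|y_i|1_{\{d_i\ne0\}}\Big]\lesssim u\Lambda N+uN^{1/2}\|v\|=o_p(u^{2-\beta}).
\]

For the third term we may suppose that $\Lambda\le u/(3K)$, by Lemma \ref{size}. Then $|y_i|>u/K$ forces $|y_i|\le3\max(|v_i|,|\varepsilon_i|)$. Therefore
\[
\frac1k\sum_iy_i^21_{\{|y_i|>u/K\}}\lesssim\|v\|^2+\frac{u^{2-r}}k\sum_i|\varepsilon_i|^r.
\]
The last term has expectation $\lesssim u^{2-r}k^{1-r/2}\asymp\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FA}]
Apply Lemma \ref{trunc} with $\beta=0$, $v=0$ and $D=Z-X$.
\end{proof}

\section{Proof of Theorem \ref{IA}}\label{appB}

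We need two estimates for cross terms. Call a square integrable, $\Fz$-measurable sequence $q=(q_j)$ \textit{admissible} if, whenever $|i-j|<k$, the product $c_iq_j$ is $\Fz_{\tau_{i+2k}}$-measurable and $E[c_iq_j|\Fz_{\tau_{i-2k}}]=0$.

\begin{lem}\label{mart}
If $q$ is admissible, then $EB^*(x,q)\lesssim u\,(E\|q\|^2)^{1/2}$.
\end{lem}

\begin{proof}
By \eqref{V2}, $\|a\|^2\lesssim1/k\lesssim u^2$, so \eqref{CS} takes care of $a$. Let $y$ be $c$ or $\varepsilon$, and restrict $i$ to the $O(k^2)$ indices where $y_i$ can be nonzero. Sort the pairs with $|i-j|<k$ into classes, according to the value of $j-i$ and the residue of $i$ modulo $4k$. Let each pair with $|i-j|=k$ form a class of its own. There are $O(k^2)$ classes in all.

In a class of the first kind, $\bar K^{ij}=1$ and the products $y_iq_j$, ordered by $i$, are martingale differences. For $y=c$ this is admissibility. For $y=\varepsilon$ the products are independent and centered given $\Fz$. The restriction $\hS^{i+k}\vee\hT^{j+k}\le s$ selects an initial segment of the class. By Davis' inequality, the largest modulus of a partial sum has expectation $\lesssim E(\sum_{\text{class}}y_i^2q_j^2)^{1/2}$. For a class with one element this bound is trivial.

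We add up over the classes by the Cauchy--Schwarz inequality. Then we use Jensen's inequality for $E_0$, together with $E_0y_i^2\lesssim\Lambda^2$:
\[
EB^*(y,q)\lesssim E\Big(k^{-2}\sum_{|i-j|\le k}y_i^2q_j^2\Big)^{1/2}\lesssim E[\Lambda\|q\|]\lesssim u\,(E\|q\|^2)^{1/2}.\qedhere
\]
\end{proof}

For a measurable process $f$, write $I(f)_i=\int\phi_i(s)f_s\dd s$ and $I'(f)_j=\int\phi'_j(s)f_s\dd s$. By \eqref{V2} and \eqref{support},
\begin{equation}\label{I}
\|I(f)\|+\|I'(f)\|\lesssim b^{1/4}\sup_{s\le t}|f_s|.
\end{equation}

\begin{lem}\label{drift}
There is a variable $\Theta=O_p(b^{1/4})$ such that $B^*(x,I'(f))\lesssim\Theta\,\|f\|_{L^2[0,t]}$ for every $f$.
\end{lem}

\begin{proof}
Put $\Theta^2=k^{-1}\sum_ix_i^2|V_i|$. By \eqref{CS}, \eqref{support}, the Cauchy--Schwarz inequality and \eqref{V},
\[
B^*(x,I'(f))\lesssim\frac1k\sum_i|x_i|\,|V_i|^{1/2}\Big(\int_{V_i}f_s^2\dd s\Big)^{1/2}\lesssim\Theta\,\|f\|_{L^2[0,t]}.
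\]
The Burkholder--Davis--Gundy inequality gives $Ec_i^4\lesssim E|V_i|^2$, whence $E[c_i^2|V_i|]\lesssim E|V_i|^2$. Also $a_i^2\lesssim|V_i|$ and $E_0\varepsilon_i^2\lesssim1/k$. So \eqref{V} and \eqref{V2} give
\[
E\Theta^2\lesssim\frac1kE\sum_i\Big(|V_i|^2+\frac{|V_i|}k\Big)\lesssim\frac1k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{IA}]
In view of [A4], condition [P] holds in both parts of the theorem.

\textit{Step 1: cutting the jumps.} Since $u<1$, we can write $Z-X=L+\int_0^\cdot f_s\dd s+D$, where
\[
L=(\delta1_{\{\psi\le u\}})\star(\mu-\nu),\qquad f_s=-\int_{\{\psi>u\}}\delta(s,\cdot)1_{\{|\delta(s,\cdot)|\le1\}}\dd\Pi,\qquad D=(\delta1_{\{\psi>u\}})\star\mu.
\]
Put $m_i=\int\phi_i\dd L$ and $v=m+I(f)$. By \eqref{V} and [K$_\beta$],
\[
E\|m\|^2\lesssim\int_{\{\psi\le u\}}\psi^2\dd\Pi\le u^{2-\beta}\int_{\{0<\psi\le u\}}\psi^\beta\dd\Pi=o(u^{2-\beta}),\qquad
|f_s|\le\int_{\{\psi>u\}}(1\wedge\psi)\dd\Pi\lesssim u^{-(\beta-1)_+}.
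\]
As $b^{1/4}=o(u)$ and $2(\beta-1)_+\le\beta$, it follows from \eqref{I} that $E\|v\|^2=o(u^{2-\beta})$.

If $\beta>0$, then $u^\beta EN\le t\int u^\beta1_{\{\psi>u\}}\dd\Pi\to0$, by dominated convergence with the bound $(1\wedge\psi)^\beta$. If $\beta=0$, then $\mu$ has finitely many atoms in $(0,t]\times\{\psi>0\}$, so each path of $D$ on $[0,t]$ is eventually independent of $n$. Thus Lemma \ref{trunc} applies. Moreover $B^*(v,v')=o_p(u^{2-\beta})$ by \eqref{CS}. By bilinearity,
\[
\sup_{s\le t}|B_s(\hat z,\hat z')-B_s(x,x')|\le B^*(x,v')+B^*(v,x')+O_p(\eta)+o_p(u^{2-\beta}).
\]
Recall that $u^{2-\beta}=\rho^{1-\beta/2}$. By symmetry, it remains to bound $B^*(x,m')$ and $B^*(x,I'(f'))$.

\textit{Step 2: the small jumps.} Let $|i-j|<k$. Then $c_i$ and $m'_j$ are the terminal values of two square integrable martingales, which vanish up to $\tau_{i-2k}$ and are constant after $\tau_{i+2k}$. The first is continuous and the second is purely discontinuous, so their product is a uniformly integrable martingale. Hence $m'$ is admissible, and Lemma \ref{mart} gives
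\[
B^*(x,m')=o_p(u\cdot u^{1-\beta/2})=o_p(u^{2-\beta}).
\]

\textit{Step 3: the compensator.} By Lemma \ref{drift}, $B^*(x,I'(f'))=O_p(b^{1/4}u^{-(\beta-1)_+})$. This is $o_p(u^{2-\beta})$ if $\beta\ge1$, and $O_p(b^{1/4})$ if $\beta<1$. We have proved (b), and also (a) for $\beta\ge1$.

Finally, let $\beta<1$ and assume [A2]. Consider the delayed process $\tilde f_s=f'_{s-\lambda}1_{\{s>\lambda\}}$. Since $\int(1\wedge\psi')\dd\Pi'<\infty$, the process $f'$ converges uniformly, as $n\to\infty$, to a bounded process. Translation is continuous in $L^2$, so $\|f'-\tilde f\|_{L^2[0,t]}\to0$ on every path. Lemma \ref{drift} then gives $B^*(x,I'(f'-\tilde f))=o_p(b^{1/4})$.

We claim that $I'(\tilde f)$ is admissible. Both $\phi'_j$ and $\tilde f$ are $(\mathcal G_s)$-progressive, so $Y_s=\int_0^{s+\lambda}\phi'_j\tilde f$ is continuous and $\bF$-adapted. Let $|i-j|<k$. Then $\phi'_j$ vanishes outside $V_i$, and $|V_i|\le h\le\lambda$ because $\xi<\xi'$. Hence $I'(\tilde f)_j=Y_{\tau_{i-2k}}$, which is bounded and $\Fz_{\tau_{i-2k}}$-measurable. As $E[c_i|\Fz_{\tau_{i-2k}}]=0$, the claim follows. Lemma \ref{mart} and \eqref{I} now give $B^*(x,I'(\tilde f))=O_p(ub^{1/4})=o_p(b^{1/4})$. This completes the proof of (a).
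\end{proof}

\end{document}
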